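\documentclass[a4paper,envcountsame]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\nats}{\mathbb N}
\newcommand{\A}{\mathcal A}

\begin{document}

\title{A Short Proof that Reachability in Two-Clock Timed Automata is
PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fearnley and Jurdzi\'nski proved that, with constants written in binary,
reachability is PSPACE-complete for bounded one-counter automata and for
two-clock timed automata. We give a short proof in which the counter simulates
a polynomial-space Turing machine directly.
\end{abstract}

\section{Introduction}

A timed automaton~\cite{AD94} is a finite automaton whose transitions can test
and reset real-valued \emph{clocks}. The basic algorithmic question about this
model is \emph{reachability}: does some run visit a given location? Throughout
this paper, the constants that appear in automata are written in binary.

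Alur and Dill proved that reachability is PSPACE-complete when the number of
clocks is part of the input~\cite{AD94}, and Courcoubetis and Yannakakis proved
that three clocks are enough for hardness~\cite{CY92}. Both lower bounds simulate
a space-bounded Turing machine. Laroussinie et al.\ found that the problem is
NLOGSPACE-complete with one clock, and NP-hard with two~\cite{LMS04}.

The two-clock case was settled by way of counters. Haase et al.\ showed it to be
equivalent to reachability in \emph{bounded one-counter automata}~\cite{HOW12},
and Fearnley and Jurdzi\'nski then proved that the latter problem is
PSPACE-complete~\cite{FJ13}. Their reduction passes from quantified boolean
formulas to subset-sum games, following Travers~\cite{T06}. It rewrites the
strategies of such a game as ordered lists of plays, and builds a
\emph{counter-stack automaton} whose successful runs correspond to the winning
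lists. Finally, it bounds the counters of this automaton and packs them into a
single counter. Recent lecture notes take the same route~\cite{SB25}. Chen et
al.\ have strengthened the lower bound to automata with one location and no
guards~\cite{CFFSXZ}. Their proof also starts from subset-sum games, and it uses
two intermediate models of automata.

There is a real obstacle to simulating a Turing machine instead. The usual way
to handle a tape that is stored as a number is to shift it by multiplication.
However, Mazowiecki and Pilipczuk showed that a bounded one-counter automaton
without guards needs at least $M$ locations to double the numbers from $0$ to
$M$~\cite{MP19}.

\paragraph{\bf Our contribution.}

We show that a direct simulation is nevertheless possible, and that it gives a
simpler proof of the theorem of Fearnley and Jurdzi\'nski. The counter is written
in a large base, and one of its digits holds the whole configuration of the
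machine. To perform a step, the automaton guesses this configuration and writes
its successor into another digit. A wrong guess leaves a residue that can never
be removed, so it does not matter that the guess is checked late.

The automaton consists of copies of a single gadget, and its correctness takes
three short lemmas. There are no quantified formulas, games, strategies or
intermediate automata, and the lower bound relies on no earlier hardness result.
The same lemmas also give the hardness of bounded counter-stack automata, which
is the form in which~\cite{FJ13} states its main theorem. We do not reprove the
one-location result of~\cite{CFFSXZ}.

Several ingredients come from earlier work. From~\cite{FJ13} we take the idea of
packing many numbers into one counter, and testing each of them only when the
more significant ones are known. The reset gadget of that paper also schedules
its tests like a binary counter. In our setting this schedule can be seen as
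Savitch's midpoint recursion~\cite{S70}, unrolled. The passage from a counter to
two clocks is due to Haase et al.~\cite{HOW12}.

\section{Bounded one-counter automata}

We write $[a, a']$ for the set of integers from $a$ to $a'$. A bounded
one-counter automaton $(L, b, \Delta, l_0)$ has a finite set of locations $L$, a
bound $b \in \nats$, a finite set of transitions $\Delta$, and an initial
location $l_0$. Its states are the pairs in $L \times [0, b]$. A transition
$(l, \delta, g_1, g_2, l')$, where $\delta \in [-b, b]$ and
$g_1, g_2 \in [0, b]$, leads from $(l, c)$ to $(l', c + \delta)$ provided that
$g_1 \le c \le g_2$ and $c + \delta \in [0, b]$. The reachability problem asks
whether a given state can be reached from $(l_0, 0)$.

When we mention no guard, we mean $g_1 = 0$ and $g_2 = b$. Guards are only a
convenience, since the four updates $-g_1$, $+g_1$, $+(b - g_2)$, $-(b - g_2)$
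can be performed in sequence exactly when $g_1 \le c \le g_2$.

A two-clock timed automaton has clocks $x$ and $y$, which start at $0$ and grow
at the same rate while the automaton waits in a location. An edge may compare the
clocks with natural numbers, and may then reset clocks to $0$. We need one
direction of the equivalence of Haase et al. Appendix~\ref{app:clocks} recalls
its proof.

\begin{lemma}[\cite{HOW12}]
\label{lem:clocks}
There is a polynomial-time reduction from reachability in bounded one-counter
automata to reachability in two-clock timed automata.
\end{lemma}

\section{Word rewriting}

A step of a Turing machine changes two adjacent cells, and this is all that we
need to know about it. A \emph{rewriting instance} consists of an explicitly
listed alphabet $\Gamma$, a set of rules $a_1 a_2 \to a'_1 a'_2$ over $\Gamma$,
and two words $s, t \in \Gamma^n$ with $n \ge 1$. From now on, \emph{word} means
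an element of $\Gamma^n$. We write $u \Rightarrow v$ if $v$ is obtained from $u$
by applying rules to any number of disjoint pairs of adjacent letters. This
number may be zero, so $u \Rightarrow u$. The \emph{rewriting problem} asks
whether $s \Rightarrow^* t$. The next lemma is the textbook encoding of
configurations as words; see Appendix~\ref{app:tm}.

\begin{lemma}
\label{lem:tm}
The rewriting problem is PSPACE-hard.
\end{lemma}

\paragraph{\bf Words as numbers.}

Let $k = |\Gamma|$, and rename the letters so that $\Gamma = [k, 2k - 1]$. We
identify the word $u = u_0 \dots u_{n-1}$ with the number $\sum_p u_p (2k)^p$.
The largest word is $K = (2k)^n - 1$. Since $u_{n-1} \ge k$, every word $u$
satisfies
\begin{equation}
\label{eq:range}
K/2 < u \le K.
\end{equation}
This is the reason for our choice of letters: one word is at most $K$, but the
sum of two words is larger than $K$.

\section{Outline Of The Construction}

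We write the counter in base $B = 3K + 1$, with digits $d_m, \dots, d_0$, where
$d_m$ is the most significant. Each digit is large enough to hold a word. The
automaton can add to any digit, but a comparison with a constant only tells it
about the leading digits.

\paragraph{\bf Moves.}

In location $q_i$, the current word is stored in $d_i$. The automaton makes a
\emph{move} by choosing an index $j$, guessing a pair $u \Rightarrow v$, and doing
the following.
\begin{itemize}
\item \emph{Read:} add $K - u$ to $d_i$. The result is $K$ exactly when $u$ was
the current word.
\item \emph{Write:} add $v$ to $d_j$.
\item \emph{Clear:} test that $d_j \le K$ and that all digits above $d_j$ equal
$K$. Set those higher digits to $0$, and go to $q_j$.
\end{itemize}
Reading and writing are done together, one letter at a time, so $u$ and $v$ need
not be remembered. The test is a single interval guard.

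Suppose that the guess $u$ is wrong. Then $d_i$ is left with a value that is
larger than $K/2$ and different from $K$. This value cannot be cleared. Nor can it
be repaired by a later write, because that would push it above $K$ and the test
would fail. So the error stays in the counter forever.

\paragraph{\bf Which digit should be written?}

An honest run always writes to the highest digit that is $0$.
Table~\ref{tbl:run} shows the result. The non-zero digits, read from right to
left, count the steps in binary, and so $m + 1$ digits are enough for a derivation
with $2^m$ words. A check may be delayed for a long time. For example, $w_4$ is
read in the fourth move, but that guess is only checked in the seventh.

\begin{table}
\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{c | c | c c c c | c}
$N$ & Location & $d_3$ & $d_2$ & $d_1$ & $d_0$ & $N$ in binary \\ \hline
1 & $q_3$ & $w_1$ & 0 & 0 & 0 & 0001 \\
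2 & $q_2$ & 0 & $w_2$ & 0 & 0 & 0010 \\
3 & $q_3$ & $w_3$ & $K$ & 0 & 0 & 0011 \\
4 & $q_1$ & 0 & 0 & $w_4$ & 0 & 0100 \\
5 & $q_3$ & $w_5$ & 0 & $K$ & 0 & 0101 \\
6 & $q_2$ & 0 & $w_6$ & $K$ & 0 & 0110 \\
7 & $q_3$ & $w_7$ & $K$ & $K$ & 0 & 0111 \\
8 & $q_0$ & 0 & 0 & 0 & $w_8$ & 1000
\end{tabular}
\end{center}
\caption{Simulating $w_1 \Rightarrow w_2 \Rightarrow \dots \Rightarrow w_8$ with
$m = 3$.}
\label{tbl:run}
\end{table}

\section{Formal Definition and Proof}

\paragraph{\bf The automaton.}

Fix a rewriting instance, and put $m = kn$ and $B = 3K + 1$. The automaton $\A$
has bound $b = B^{m+1} - 1$. It has locations $q_0, \dots, q_m$, and an initial
location $l_0$ whose only transition adds $sB^m$ and goes to $q_m$. The target
state is $(q_0, t)$.

For each pair $i, j \in [0, m]$ there is a \emph{gadget} with locations numbered
$0$ to $n$. Location $0$ is $q_i$, and the others are new. For letters $a, a'$ and
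a position $p$, let
\begin{equation*}
\alpha_p(a, a') = (2k - 1 - a)(2k)^p \cdot B^i + a'(2k)^p \cdot B^j .
\end{equation*}
The gadget has the following transitions.
\begin{itemize}
\item For each $p \in [0, n-1]$ and each letter $a$, a transition from $p$ to
$p + 1$ that adds $\alpha_p(a, a)$.
\item For each $p \in [0, n-2]$ and each rule $a_1 a_2 \to a'_1 a'_2$, a
transition from $p$ to $p + 2$ that adds
$\alpha_p(a_1, a'_1) + \alpha_{p+1}(a_2, a'_2)$.
\item A \emph{closing} transition from $n$ to $q_j$ that subtracts
$S_j = \sum_{h = j+1}^{m} K B^h$, and has the guard
$S_j \le c < S_j + (K + 1)B^j$.
\end{itemize}
There are $(m+1)^2$ gadgets and $b$ has polynomially many bits, so $\A$ can be
built in polynomial time.

A path from $0$ to $n$ spells out a pair $u \Rightarrow v$, and every such pair is
spelled out by some path. Since $K - u = \sum_p (2k - 1 - u_p)(2k)^p$, the path
adds
\begin{equation*}
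(K - u)B^i + vB^j
\end{equation*}
to the counter, in non-negative instalments. We call such a path, followed by the
closing transition, a \emph{move} $(i, j, u, v)$. The closing guard holds exactly
when, in base $B$, digit $j$ is at most $K$ and all higher digits equal $K$.

\paragraph{\bf Runs of the automaton.}

Consider a state $(q_i, c)$ with $c = \sum_{h=0}^m d_h B^h$ in base $B$. We call it
\emph{valid} if $d_i$ is a word, $d_h = 0$ for all $h > i$, and every non-zero
digit satisfies $K/2 < d_h \le 2K$. We call it \emph{clean} if it is valid and
$d_h \in \{0, K\}$ for all $h \ne i$. Every run begins by entering the clean state
$(q_m, sB^m)$. The following lemma describes a single move.

\begin{lemma}
\label{lem:move}
Let $(q_i, c)$ be valid, and consider a move $(i, j, u, v)$. Put
$e_i = d_i + K - u$, and $e_h = d_h$ for $h \ne i$. The move can be completed if
and only if
\begin{equation}
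\label{eq:move}
e_j = 0 \quad \text{and} \quad e_h = K \text{ for all } h > j.
\end{equation}
It then leads to a valid state at $q_j$, whose digits from the top down are
$0, \dots, 0, v, e_{j-1}, \dots, e_0$.
\end{lemma}
\begin{proof}
Both $d_i$ and $u$ are words, so~\eqref{eq:range} gives $K/2 < e_i \le 2K$. Hence
every non-zero $e_h$ lies in this range. The path through the gadget raises the
counter to $\sum_h e_h B^h + vB^j$. Since $e_j + v \le 3K < B$, there are no
carries in this sum, and the bound $b$ is respected along the way.

The closing guard therefore says that $e_j + v \le K$, and that $e_h = K$ for all
$h > j$. Now $K/2 < v \le K$, and $e_j$ is either $0$ or larger than $K/2$. So
$e_j + v \le K$ is equivalent to $e_j = 0$. Finally, subtracting $S_j$ sets the
digits above $j$ to $0$ and changes no other digit. \qed
\end{proof}

In particular, every reachable state at one of the locations $q_0, \dots, q_m$ is
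valid. Next we show that a run that ends in a clean state has made no wrong
guess.

\begin{lemma}
\label{lem:sound}
If $\A$ can reach a clean state $(q_i, c)$, then $s \Rightarrow^* d_i$.
\end{lemma}
\begin{proof}
We use induction on the number of moves. Before the first move we have $i = m$ and
$d_m = s$. Now suppose that a move $(i, j, u, v)$ leads from $(q_i, c)$ to a clean
state. We must show that $s \Rightarrow^* v$.

In the notation of Lemma~\ref{lem:move}, every $e_h$ belongs to $\{0, K\}$. This
holds for $h \ge j$ by~\eqref{eq:move}, and for $h < j$ because the new state is
clean. As $d_h = e_h$ for $h \ne i$, the state $(q_i, c)$ is clean too, and so
$s \Rightarrow^* d_i$ by induction. Moreover $e_i = d_i + K - u$ is not $0$, so it
equals $K$. Thus $d_i = u \Rightarrow v$. \qed
\end{proof}

For the converse, we follow the schedule of Table~\ref{tbl:run}.

\begin{lemma}
\label{lem:complete}
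If $s \Rightarrow^* t$, then $\A$ can reach $(q_0, t)$.
\end{lemma}
\begin{proof}
There are $k^n \le 2^m$ words, and $\Rightarrow$ is reflexive, so there is a
derivation $s = w_1 \Rightarrow w_2 \Rightarrow \dots \Rightarrow w_{2^m} = t$.
Define the \emph{pattern} of a state to be the sum of $2^{m-h}$ over all $h$ with
$d_h \ne 0$. We show that, for each $N \in [1, 2^m]$, the automaton can reach a
clean state $(q_i, c)$ with pattern $N$ and $d_i = w_N$. For $N = 1$, this state is
$(q_m, sB^m)$.

Suppose that we have reached such a state for some $N < 2^m$. Then $d_0 = 0$, so
there is a largest $j$ with $d_j = 0$. Take the move $(i, j, w_N, w_{N+1})$. We
have $e_h = K$ if $d_h \ne 0$, and $e_h = 0$ otherwise. By Lemma~\ref{lem:move},
the move can be completed, and it leads to a clean state at $q_j$ with $w_{N+1}$
in digit $j$. In the binary expansion of the pattern, it changes the lowest $0$
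to $1$, and the $1$s below it to $0$. So the new pattern is $N + 1$.

When $N = 2^m$, the only non-zero digit is $d_0$, and the state is $(q_0, t)$. \qed
\end{proof}

The state $(q_0, t)$ is clean. By Lemmas~\ref{lem:sound} and~\ref{lem:complete},
it is reachable if and only if $s \Rightarrow^* t$. Together with
Lemma~\ref{lem:tm}, this proves the lower bound.

\begin{theorem}
\label{thm:main}
With constants in binary, reachability is PSPACE-hard for bounded one-counter
automata.
\end{theorem}

Reachability in timed automata belongs to PSPACE~\cite{AD94}.
Lemma~\ref{lem:clocks} carries this upper bound to counters, and carries our lower
bound to clocks.

\begin{corollary}
With constants in binary, reachability is PSPACE-complete both for bounded
one-counter automata and for two-clock timed automata.
\end{corollary}

\section{Counter-Stack Automata}

We have not needed the intermediate model of~\cite{FJ13}, but its hardness follows
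from the same construction. A \emph{counter-stack automaton} has finitely many
locations and a list of counters over $\nats$, ordered from bottom to top and
initially $0$. A transition may test all counters in a top segment of the list
for equality with constants, reset some of the tested counters to $0$, and add
natural numbers to the counters that it does not reset. The automaton is
\emph{bounded} if its counters are bounded over all reachable states. The
reachability problem specifies a location and a value for every counter.

The one feature of $\A$ that this model lacks is the inequality $d_j \le K$. Its
only purpose was to detect a second write to the same digit, and a flag can do
that instead.

\begin{theorem}
With constants in binary, reachability is PSPACE-hard for bounded counter-stack
automata.
\end{theorem}
\begin{proof}
Keep the locations and transitions of $\A$, and use the counters
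$D_0, F_0, \dots, D_m, F_m$, listed from bottom to top. The initial transition adds
$s$ to $D_m$ and $1$ to $F_m$. In the gadget for $i, j$, the coefficients of $B^i$
and $B^j$ in each term $\alpha_p$ are added to $D_i$ and $D_j$, respectively, and
the transitions leaving $q_i$ also add $1$ to $F_j$. The closing transition tests
that $F_j = 1$, and that $D_h = K$ and $F_h = 1$ for all $h > j$. It resets $D_h$
and $F_h$ for all $h > j$.

Represent a valid state of $\A$ by setting $D_h = d_h$, with $F_h = 0$ if
$d_h = 0$, and $F_h = 1$ otherwise. Consider a move from such a state. Since $d_i$
and $e_i$ are both non-zero, we have $e_h = 0$ exactly when $d_h = 0$. So, on
arrival at the closing transition, $F_j = 1$ holds exactly when $e_j = 0$. For
$h > j$ we have $D_h = e_h$, and $F_h = 1$ whenever $e_h = K$. The test is therefore
equivalent to~\eqref{eq:move}, and the result represents the state given by
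Lemma~\ref{lem:move}.

By induction, the two automata reach corresponding states at $q_0, \dots, q_m$. In
particular, the representation of $(q_0, t)$ is reachable if and only if
$s \Rightarrow^* t$. During any move, completed or not, we have $D_h \le 3K$ and
$F_h \le 2$, so the automaton is bounded. \qed
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:clocks}}
\label{app:clocks}

Following~\cite{HOW12}, we store the counter as the difference between the clocks.
The state $(l, c)$ is represented by entering $l$ with $x = c$ and $y = 0$. Each
transition $(l, \delta, g_1, g_2, l')$ is replaced by two edges through a new
location.
\begin{itemize}
\item The first edge requires $x = b$ and $b - g_2 \le y \le b - g_1$, and resets
$x$.
\item The second edge requires $y = b + \delta$ and $x \le b$, and resets $y$.
\end{itemize}
When $x$ reaches $b$ we have $y = b - c$, so the first edge can be taken exactly
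when $g_1 \le c \le g_2$. The second edge then needs a delay of $c + \delta$, which
is also the value of $x$ after that delay. So it can be taken exactly when
$0 \le c + \delta \le b$, and it enters $l'$ with $x = c + \delta$ and $y = 0$.

The initial clock values represent $(l_0, 0)$. For a target state $(l_t, c_t)$, we
add an edge that requires $x = c_t$ and $y = 0$, from $l_t$ to a new target
location. \qed

\section{Proof of Lemma~\ref{lem:tm}}
\label{app:tm}

Every language in PSPACE is decided by a deterministic one-tape Turing machine
that stays within the first $n$ cells, where $n$ is a polynomial in the length of
the input. We may assume that the head moves in every step, and that the machine
erases its tape and returns to the first cell before accepting. There is then a
single accepting configuration.

Let $\Gamma$ consist of the tape symbols and all pairs $(q, a)$ of a control state
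and a tape symbol. A configuration is a word in which exactly one letter is a
pair, marking the head. Suppose that the machine, on reading $a$ in state $q$,
writes $a'$ and enters $q'$. For every tape symbol $z$, we include the rule
$(q, a)\,z \to a'\,(q', z)$ if the head moves right, and the rule
$z\,(q, a) \to (q', z)\,a'$ if it moves left.

Every left-hand side contains the head. So, applied to a configuration,
$\Rightarrow$ either does nothing or performs one step of the machine. If $s$ and
$t$ are the initial and accepting configurations, then $s \Rightarrow^* t$ holds
exactly when the input is accepted. \qed

\end{document}
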